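\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{Overlapping Windows:\\A Short Proof of the Color-Cycle Bound\\in Radio Multicasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multipoint-to-multipoint multicasting in a static, undirected,
synchronous radio network with packets of unrestricted size. The network has $n$
vertices, of which $k$ are participants, and $d$ is the largest distance between
two participants. Xin proved that, given a distance-two coloring with $C$ colors,
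the color-cycle protocol finishes in at most $(C-1)d+1$ slots with at most $nk$
transmissions, and that it attains this slot bound on a path when $C\ge3$ and
$d\ge C-1$. We give a shorter, self-contained proof of the whole theorem. The slot
bound comes from one chain of inclusions, which shows that whatever a vertex knows
at the end of a slot is known to its neighbors $C-1$ slots later. Tightness comes
from counting multiples of $C$. The same two steps give Xin's halting bounds when
$k$ is known. When only a degree bound is supplied, a similar comparison across one
edge proves Xin's bound for independent random transmission by a two-term
recurrence.
\end{abstract}

\section{Introduction}
Multipoint-to-multipoint (M2M) multicasting asks $k$ designated vertices of an
$n$-vertex radio network to learn one another's records, with the other vertices
available as relays. The participants may occupy a small part of the network. One
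therefore wants a running time governed by their largest mutual distance $d$, and
not by the network diameter $D$.

The leading result of Xin~\cite[Theorem~3.2]{Xin26} achieves this from a supplied
distance-two coloring with $C$ colors. The colors take turns, and a vertex uses its
turn only if it has something new to send. The exchange is complete after
$(C-1)d+1$ slots. The known-topology and unit disk bounds that Xin obtains from
colorings all rest on this theorem. Our purpose is to simplify its proof.

\subsection{Multicasting and distance-two colorings}
G\k{a}sieniec, Kranakis, Pelc and Xin~\cite{GKPX06} study deterministic M2M with
running time expressed through $d$. Distance-two colorings are a classical way to
obtain collision-free schedules; see Ramanathan and Lloyd~\cite{RL93}. Ellen,
Gorain, Miller and Pelc~\cite{EGMP} point out that such a coloring makes
broadcasting feasible with $O(\log\Delta)$-bit labels, where $\Delta$ is the
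maximum degree. Their observation concerns label length, whereas the question here
is the exact number of slots.

\subsection{Periodic schedules and time windows}
One established way to analyze a periodic schedule is to follow a message along a
route and add up its waiting times. Liestman and Richards~\cite{LR93} study
gossiping scheduled by a proper edge coloring, and Lu, Sadagopan, Krishnamachari
and Goel~\cite{LSKG05} study end-to-end delay when each vertex wakes in one slot
per period. Mertzios, Molter, Morawietz and Spirakis~\cite[Section~2]{MMMS25}
express the duration of a path in a periodic temporal graph through its waiting
times; for period $P$ and $\ell$ edges this gives at most $P(\ell-1)+1$. These
models differ from ours, but Xin's proof of the slot bound is of the same kind. It
is the only earlier proof of Xin's theorem that we know.

A second way is to cut time into windows, in each of which every edge can be used.
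Casteigts, Flocchini, Mans and Santoro~\cite[Theorem~9]{CFMS} argue in this way for
edges that recur within bounded time. Xin also uses disjoint cycles as windows,
which yields the weaker bound $Cd$, and then changes to the first method to reach
$(C-1)d+1$. Our proof refines the window argument so that it gives the exact bound
directly.

\subsection{Random transmission}
Bar-Yehuda, Goldreich and Itai~\cite{BGI92} analyze randomized radio broadcasting
by bounding the probability of one hop of progress and applying a tail estimate.
Feige, Peleg, Raghavan and Upfal~\cite{FPRU90} treat rumor spreading along a
shortest path similarly. For M2M, Xin~\cite[Lemma~5.4 and Theorem~5.5]{Xin26}
follows a marked copy of a record and proves a tail inequality for dependent
indicators. Section~\ref{sec:random} uses the same standard exponential-moment
idea, in the form of an induction on failure probabilities.

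\subsection{Contributions and organization}
The protocols, the results and the extremal path are due to Xin. Our contribution
is the argument. The main observation is that consecutive windows of $C$ slots may
\emph{share an endpoint}, because a vertex learns nothing in its own slot. A chain
of $d$ such windows covers exactly $(C-1)d+1$ slots.

The earlier proof of the slot bound fixes a record and a path, and defines the first
time at which each relay sends that record. It shows inductively that these times
exist, separates relays that have already sent the record from those that have not,
and estimates the source's delay separately. The original is already elementary,
but all of these steps can be replaced by the single line~\eqref{eq:chain}, which
mentions neither a record nor a path. For tightness, a divisibility count replaces
the computation of the relays' transmission times. The collision-freeness
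observation and the transmission count are the same as in~\cite{Xin26}, and we
include their proofs. No outside result is assumed.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:color} proves the main
theorem and its halting corollary. Section~\ref{sec:random}, on which nothing else
depends, treats random transmission. Table~\ref{tab:bounds} lists the results with
their inputs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\caption{The results of~\cite{Xin26} reproved here. All assume the model of
Section~\ref{sec:model}.}\label{tab:bounds}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.27\linewidth}
>{\raggedright\arraybackslash}p{.35\linewidth}ll@{}}
\toprule
Supplied information & Guarantee & In~\cite{Xin26} & Here\\\midrule
Distance-two coloring with $C$ colors
 & Completion by slot $(C-1)d+1$; at most $nk$ transmissions
 & Theorem 3.2 & Theorem~\ref{thm:color}\\
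The same coloring, and $k$
 & All vertices halt by slot $(C-1)(D+1)+1$
 & Corollary 3.3 & Corollary~\ref{cor:stop}\\
Degree bound $\Delta_0$; independent coins
 & $O((\Delta_0+1)(d+\log(k/\eta)))$ slots, with probability at least $1-\eta$
 & Theorem 5.5 & Theorem~\ref{thm:random}\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and definitions}\label{sec:model}
We use the model of~\cite{Xin26}. The network is a fixed simple undirected graph
$G=(V,E)$. It is connected and has $n\ge2$ vertices, diameter $D$ and maximum degree
$\Delta$. The closed neighborhood $N[v]$ consists of $v$ and its neighbors. A set
$S\subseteq V$ of $k\ge2$ participants is given, and
\[
 d=\max_{s,w\in S}\dist_G(s,w).
\]
Every participant starts with one record, tagged with its own distinct identifier.
The other vertices start with none.

Time is divided into slots $1,2,\ldots$, counted by a common clock. In each slot a
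vertex transmits one packet or listens. At the end of the slot, $v$ receives the
packet of a neighbor $u$ if and only if $u$ was the only transmitter in $N[v]$.
There is no collision detection. One packet may carry any number of records.

Let $K_v$ be the set of records held by $v$. Received records are added to $K_v$,
and none is ever removed. For any variable $X$ of a protocol, $X(t)$ is its value at
the end of slot $t$, after receptions, and $X(0)$ is its initial value. M2M is
\emph{complete} once $K_w$ contains all $k$ records for every $w\in S$.

A \emph{distance-two coloring} is a map $c:V\to\{1,\ldots,C\}$ that gives different
colors to vertices at distance one or two. Equivalently, $c$ is injective on every
closed neighborhood.

\section{Color cycles and overlapping windows}\label{sec:color}
Suppose that a distance-two coloring is supplied, so that each vertex $v$ knows
$c(v)$ and $C$. Say that $v$ \emph{owns} slot $t$ if $t\equiv c(v)\pmod C$. The
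$r$th \emph{cycle} consists of slots $(r-1)C+1,\ldots,rC$.

In the \emph{color-cycle protocol}, $v$ keeps a copy $L_v$ of the last packet it
sent, initially empty. If $v$ owns the current slot and $K_v\ne L_v$, then it
transmits $K_v$ and sets $L_v:=K_v$. In all other cases it listens.

\begin{lemma}\label{lem:window}
In the color-cycle protocol, $K_u(t)\subseteq K_v(t+C-1)$ for all adjacent vertices
$u,v$ and all $t\ge1$.
\end{lemma}
\begin{proof}
A slot has at most one owner in each closed neighborhood. For $N[u]$, this means
that $u$ receives nothing in its own slots, so the forwarding rule leaves
\begin{equation}\label{eq:own}
 K_u=L_u\quad\text{at the end of every slot owned by $u$.}
\end{equation}
For $N[v]$, it means that $v$ receives every packet sent by $u$, so
$L_u\subseteq K_v$ at the end of every slot. Now $u$ owns one of the $C$ slots
$t,\ldots,t+C-1$, say $t'$, and therefore
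\begin{equation}\label{eq:chain}
 K_u(t)\subseteq K_u(t')=L_u(t')\subseteq K_v(t')\subseteq K_v(t+C-1).\qedhere
\end{equation}
\end{proof}

\begin{theorem}[{Xin~\cite[Theorem~3.2]{Xin26}}]\label{thm:color}
With a supplied distance-two coloring in $C$ colors, and without knowledge of $d$
or $k$, the color-cycle protocol has the following properties.
\begin{enumerate}
\item[(a)] M2M is complete by slot $(C-1)d+1\le Cd$.
\item[(b)] Whenever $C\ge3$ and $d\ge C-1$, there is a path, colored with all $C$
colors and having its two ends as the participants, on which completion takes
exactly $(C-1)d+1$ slots.
\item[(c)] For each integer $r\ge0$, the first $r$ cycles contain at most
$n\min\{r,k\}$ transmissions. The whole execution contains at most $nk$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Slot bound.} For $s,w\in S$, apply Lemma~\ref{lem:window} to the at most $d$
edges of a shortest path from $s$ to $w$. This gives
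$K_s(1)\subseteq K_w(1+(C-1)d)$, and $K_s(1)$ contains the record of $s$.

\emph{Tightness.} Color the path $v_0,\ldots,v_d$ by $c(v_i)\equiv-i\pmod C$. This
is a distance-two coloring since $C\ge3$, and every color appears since $d+1\ge C$.
If the record of $v_0$ reaches $v_d$ by slot $T$, then $v_0,\ldots,v_{d-1}$ transmit
it in some slots $t_0<\cdots<t_{d-1}\le T$, respectively. As $v_i$ owns $t_i$, the
$d$ numbers $t_i+i$ are strictly increasing positive multiples of $C$. Hence
$T+d-1\ge Cd$, which matches~(a).

\emph{Transmission count.} The set $L_v$ is empty or an earlier value of $K_v$, so
each transmission of $v$ strictly enlarges it. This can happen at most $k$ times in
all, and at most once per cycle. Sum over the $n$ vertices.
\end{proof}

The condition $t\ge1$ in Lemma~\ref{lem:window} accounts for the additive one in the
bound. There is no slot $0$, so the first window must begin at slot $1$.

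When $k$ is known, the same steps also determine when the vertices can stop.

\begin{corollary}[{Xin~\cite[Corollary~3.3]{Xin26}}]\label{cor:stop}
In the color-cycle protocol, suppose that every vertex knows $k$ and halts once it
has sent a packet with all $k$ records. Then the participants halt by slot
$(C-1)(d+1)+1$, and all vertices halt by slot $(C-1)(D+1)+1$. The paths of
Theorem~\ref{thm:color}(b) attain both bounds.
\end{corollary}
\begin{proof}
Even without halting, a vertex that has sent all $k$ records never transmits again
and never changes its sets. Halting therefore alters no transmission and no set.
Put $h=d$ if $v\in S$, and $h=D$ otherwise. As in Theorem~\ref{thm:color}(a), the
set $K_v(t)$ contains all records for $t=(C-1)h+1$. Since $v$ owns one of the slots
$t,\ldots,t+C-1$, equation~\eqref{eq:own} shows that $L_v(t+C-1)$ contains them too.
Thus $v$ has halted by slot $(C-1)(h+1)+1$.

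On the path, $D=d$. Append to $t_0<\cdots<t_{d-1}$ the later slot $t_d$ in which
$v_d$ sends both records and halts. There are now $d+1$ multiples of $C$, so
$t_d+d\ge C(d+1)$, that is, $t_d\ge(C-1)(d+1)+1$.
\end{proof}

\section{Random transmission for unknown topology}\label{sec:random}
Without a coloring, no window is certain to contain a successful reception. We can
still compare the two ends of an edge, now through their probabilities of missing a
record. This replaces the marked copy and the tail lemma of~\cite{Xin26}.

\begin{theorem}[{Xin~\cite[Theorem~5.5]{Xin26}}]\label{thm:random}
Suppose that all vertices know the same integer $\Delta_0\ge\Delta$. In every slot,
let each vertex $v$ transmit $K_v$, even if empty, with probability
$p=1/(\Delta_0+1)$, all choices being independent. For $0<\eta<1$, with probability
at least $1-\eta$, M2M is complete by slot
\[
 T=\ceil{2e(\Delta_0+1)\ln\frac{2^dk^2}{\eta}}
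 =O\bigl((\Delta_0+1)(d+\log(k/\eta))\bigr).
\]
\end{theorem}
\begin{proof}
Take a shortest path $v_0,\ldots,v_\ell$ between two participants, so $\ell\le d$.
Let $f_i(t)$ be the probability that $K_{v_i}(t)$ lacks the record of $v_0$; thus
$f_0(t)=0$. For $i\ge1$, let $A$ be the event that $v_{i-1}$ is the only transmitter
of $N[v_i]$ in slot $t+1$. It is independent of the first $t$ slots and has
probability
\[
 q_i=p(1-p)^{\deg(v_i)}\ge p\,(1+1/\Delta_0)^{-\Delta_0}\ge q:=p/e.
\]
If $v_i$ lacks the record after slot $t+1$, then either $A$ fails and $v_i$ lacked
it after slot $t$, or $A$ occurs and $v_{i-1}$ lacked it after slot $t$. Hence
\[
 f_i(t+1)\le(1-q_i)f_i(t)+q_if_{i-1}(t).
\]
Since $f_i(0)\le2^i$ and $(1-q_i)2^i+q_i2^{i-1}\le2^i(1-q/2)$, induction on $t$
gives $f_i(t)\le2^i(1-q/2)^t$ for $0\le i\le\ell$. Summing over the ordered pairs of
participants, M2M is incomplete after slot $T$ with probability at most
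$k^22^de^{-qT/2}\le\eta$.
\end{proof}

For comparison, the explicit deadline in Xin's proof is
$\ceil{8e(\Delta_0+1)(d+\ln(k^2/\eta))}$. As there, the rule does not use $k$, $d$
or $\eta$, and the bound concerns completion only.

\section{Conclusion}
The color-cycle slot bound rests on two facts about a distance-two coloring. A vertex
has nothing left to send at the end of its own slot, and its neighbors hold
everything it has sent. Together they carry all of a vertex's knowledge across an
edge in $C-1$ further slots. Repeating this inclusion gives the completion bound
and, for known $k$, the halting bounds. For $C\ge3$ and $d\ge C-1$, counting
multiples of $C$ on Xin's path shows that these bounds are exact for this protocol.

\end{document}
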